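# Convergence Rates and Matching Lower Bounds for the Supervisory Stepsize Rule in Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kusunoki, Hayashi, Hatanaka and Tatsumi proposed a stepsize for consensus optimization equal to a factor $\alpha$ times the agreement degree of the agents' gradients. They proved convergence for strongly convex problems under two assumptions on the generated trajectory. We remove both assumptions. If the local gradients are $\Lambda$-Lipschitz and the mixing matrix has contraction factor $\lambda<1$, we require only $\alpha\Lambda<2(1-\lambda)/(1+\lambda)$. For a strongly convex mean objective, all agents then converge at the rate $O(1/k)$. If nonconvex local objectives are allowed, this range of $\alpha$ is sharp within a factor of two, and asymptotically exact as $\lambda\to0$ or $\lambda\to1$. For convex local objectives whose mean has a minimizer, the agents converge to a minimizer. If these objectives share no minimizer, we also obtain last-iterate rates for the optimality residual that adapt to the unknown growth of the mean. No stepsize sequence in $[0,2/\Lambda]$ has better worst-case exponents.

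## 1. Introduction

In consensus optimization, agents on a network minimize the mean of their private objective functions. The basic algorithm alternates averaging with local gradient steps [2]. A constant stepsize generally leaves a nonzero error [3], so exact convergence depends on how the stepsize is reduced.

The known fast schedules are tuned to the problem. For a $\sigma$-strongly convex mean, Choi and Kim [4] obtained the rate $O(1/k)$ with stepsizes $a/(k+w)$. They need $a$ of order at least $1/\sigma$ and $a/w$ of order at most $\sigma(1-\lambda)/\Lambda^2$. For Łojasiewicz exponent $1-1/\nu$, Qiu et al. [5] bounded the gradient norm by $O(k^{-\nu/(4\nu-6)})$, without convexity but with a schedule depending on $\nu$. Both papers evaluate gradients before averaging. Stepsizes tuned to a horizon or a target accuracy are studied in [6,7]. Methods such as [8,9] remove the error by changing the update itself, and lie outside our comparison.

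Kusunoki et al. [1] kept the update and let a supervisor compute the stepsize from the agreement of the gradients. Their agreement degree is a function of the gradient diversity of [10], which has also been used to scale stochastic gradient steps [11]. Theorem 1 of [1] gives convergence for convex local objectives with a strongly convex mean. It states no rate and assumes two inequalities along the whole trajectory. Its bound on $\alpha$ involves the constants of those inequalities and the condition number.

We analyze the same rule under the single parameter condition $\alpha\Lambda<2(1-\lambda)/(1+\lambda)$. Let $E_k$ denote the gradient norm at the average state plus $\Lambda$ times the disagreement. Theorem 1 below gives three results.

- If the mean is strongly convex, the distance to the minimizer is $O(1/k)$. The local objectives may be nonconvex, and $\sigma$ need not be known.
- If the local objectives are convex and the mean has a minimizer, the agents converge to one. If, in addition, they share no minimizer, then $E_k=o(k^{-1/2})$, and $E_k=O(k^{-(\nu-1)/(2\nu-3)})$ under growth of order $\nu\ge2$. For $\nu>2$, this improves on the exponent of [5] in this convex setting, without knowledge of $\nu$.
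- If the local objectives are bounded below, then $\sum_kE_k^3<\infty$, without any convexity.

Theorem 3 shows that no stepsize sequence in $[0,2/\Lambda]$ improves these exponents for $E_k$, even if it is chosen with full knowledge of the problem. It also shows that no such sequence fixed in advance achieves $O(1/k)$ for every $\sigma$. Thus the rule does something that prescheduled stepsizes cannot. Theorem 2 shows that our range of $\alpha$ is nearly maximal.

Section 2 fixes the setting. Section 3 proves an inequality for a cubic potential, which is the main new tool. Section 4 contains the convergence analysis, Section 5 the lower bounds, and Section 6 concluding remarks.

## 2. Problem Setting and Stepsize Rule

### 2.1 Objective Functions and Algorithm

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^m$. Throughout, each $\nabla f_i$ is $\Lambda$-Lipschitz. Convexity is assumed only where stated. Let $f^*=\inf f$, and let $X^*$ be the set of minimizers.

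The mixing matrix $P\in\mathbb R^{n\times n}$ satisfies
$$P\mathbf 1=P^\top\mathbf 1=\mathbf 1,\qquad \lambda:=\|P-\mathbf 1\mathbf 1^\top/n\|_2<1.$$
We put $\rho=1-\lambda$. An example is the Perron matrix $I-rL$, where $L$ is the Laplacian of a connected undirected graph and $0<r<2/\|L\|_2$.

For a tuple $y=(y_1,\dots,y_n)$ of vectors, let $\bar y$ be its mean and $\tilde y=(y_i-\bar y)_i$ its deviation. Tuples carry the inner product $\frac1n\sum_iy_i^\top y_i'$, so that $\|y\|^2=\|\bar y\|^2+\|\tilde y\|^2$. The algorithm of [1] is
$$\hat x_i^k=\sum_jP_{ij}x_j^k,\qquad g_i^k=\nabla f_i(\hat x_i^k),\qquad x_i^{k+1}=\hat x_i^k-s_kg_i^k. \tag{1}$$
Let $\delta_k$ and $d_k$ be the norms of the deviations of $x^k$ and $\hat x^k$, respectively. We define the residual and the heterogeneity by
$$E_k=\|\nabla f(\bar x^k)\|+\Lambda\delta_k,\qquad H(x)=\Big(\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\Big)^{1/2}.$$
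The residual dominates $\frac1n\sum_i\|\nabla f(x_i^k)\|$. The function $H$ is $\Lambda$-Lipschitz.

A convex $f_i$ satisfies the cocoercivity inequality [13, Theorem 2.1.5]
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\Lambda\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle. \tag{2}$$
Averaging over $i$ shows that each $\nabla f_i$ is constant on $X^*$ when all $f_i$ are convex. In that case, or when the minimizer is unique, $H_*$ denotes the value of $H$ on $X^*$. For convex $f_i$, the condition $H_*>0$ means that they share no minimizer.

### 2.2 Supervisory Rule and Its Scale Factor

Put $u_k=\|\bar g^k\|$ and $h_k=\|\tilde g^k\|$. With the convention $0/0=0$, the rule of [1] is
$$s_k=\alpha\beta_k,\qquad \beta_k=\frac{u_k}{\sqrt{u_k^2+h_k^2}}. \tag{3}$$
We assume that $\alpha>0$ and that, for some $\varepsilon\in(0,1)$,
$$\frac{\alpha\Lambda}{2}+\frac{\lambda\alpha\Lambda}{1-\lambda}\le1-\varepsilon. \tag{4}$$
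Such an $\varepsilon$ exists exactly when $\alpha\Lambda<2(1-\lambda)/(1+\lambda)$. The letters $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line.

For comparison, [1] assumes that every averaging step contracts the mean distance to the average by a factor $1-\rho'$, and that $u_k\le\eta\|\nabla f(\bar x^k)\|$ for all $k$. It requires, among other things,
$$\alpha<\frac{\rho'}{1-\rho'}\,\frac{\sigma}{\eta\Lambda_f\Lambda},$$
where $\Lambda_f$ is the Lipschitz constant of $\nabla f$. For $\rho'=\rho$, our bound is $\frac{2\lambda}{1+\lambda}\cdot\frac{\eta\Lambda_f}{\sigma}$ times this one. It is much larger for ill-conditioned problems, although it can be smaller when $\lambda$ is small.

## 3. Descent Property of a Cubic Potential

It is usual to add a quadratic penalty for disagreement to the objective, as in [3]. Under (3), however, the progress $s_ku_k^2$ is about $\alpha u_k^3/h_k$ when $\beta_k$ is small. We therefore use a cubic penalty divided by the heterogeneity. For $d\ge0$ and $Y\in\mathbb R$, define
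$$\psi(d,Y)=\begin{cases}d^3/(3Y),&Y>2d,\\ (6d-Y)^2/96,&Y\le2d.\end{cases}$$

**Proposition 1** The function $\psi$ is convex, positively homogeneous of degree two, nondecreasing in $d$ and nonincreasing in $Y$. For $H\ge0$ and $0\le\mu\le1/2$,
$$\frac{d^3}{6(H+d)}\le\psi(d,H)\le\frac38d^2, \tag{5}$$
$$\psi(d,H)\ge\frac\mu2d^2-\frac{\mu^3}6H^2,\qquad 96\,\psi(d,H)\ge27d^2-3H^2. \tag{6}$$

(Proof) Differentiation in $\mu$ gives
$$\sqrt{\psi(d,Y)}=\max_{0\le\mu\le1/2}\sqrt{\mu/12}\,(3d-\mu Y).$$
This is a nonnegative maximum of linear functions, which proves the first sentence. Inequality (5) follows from the definition.

For $A,B\ge0$ and $0<\theta<1$, we have
$$\max\{A-B,0\}^2\ge(1-\theta)(A^2-B^2/\theta).$$
Apply this to $\psi(d,H)\ge\frac{\mu}{12}\max\{3d-\mu H,0\}^2$. The choice $\theta=1/3$ gives the first part of (6). The choice $\mu=1/2$, $\theta=1/4$ gives the second. ∎

**Proposition 2** Let $u,h,d,e,H\ge0$ satisfy $e^2+(h-H)^2\le d^2$. Put $\beta=u/\sqrt{u^2+h^2}$, $p=\beta u$ and $q=\beta h$. Then, for $0\le t\le1$,
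$$\psi\big(q,H-(1+t)p\big)\le\psi(d,H)+p(u-e)+tp(u-p). \tag{7}$$

(Proof) If $u=0$, then $p=q=0$ and the left side vanishes. Otherwise, by homogeneity, let $u=1$. With $\gamma=\sqrt{1-\beta^2}$, we have $p=\beta$, $q=\gamma$ and $h=\gamma/\beta$. The left side of (7) is convex in $t$ and the right side is affine, so we may take $t\in\{0,1\}$. Put
$$b=1+t,\qquad Y=H-b\beta,\qquad Q=\psi(\gamma,Y)+\beta e-\psi(d,H).$$
We must show that $Q\le\beta+t\beta(1-\beta)$.

*Case 1: $\beta\le1/2$.* We first claim that, with $T=h-Y$,
$$\psi(\gamma,Y)\le\frac{\beta\gamma^2}3+\frac{\beta^2\gamma}3T+\frac\beta8T^2\qquad\text{for }Y\ge-2\beta. \tag{8}$$
For $Y\ge2\gamma$, equality holds if $\beta/8$ is replaced by $\beta^2\gamma/(3Y)$. This number is at most $\beta/12$, so (8) holds there.

For $Y=2\gamma-w$ with $0\le w\le2\gamma+2\beta$, the derivative in $w$ of the right side minus the left side is
$$\frac\gamma6(1-\beta)(1-2\beta)+\frac{12\beta-1}{48}w.$$
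It is nonnegative if $\beta\ge1/12$. If $\beta<1/12$, the first term exceeds $\gamma/8$ and $w\le3\gamma$, so it is again nonnegative. This proves (8).

Write $h-H=\beta y$, so that $T=\beta(y+b)$ and $\beta H=\gamma-\beta^2y$. By (6) with $\mu=\beta$, and since $e-e^2/2\le1/2$,
$$\frac6\beta\big(\beta e-\psi(d,H)\big)\le3-3\beta^2y^2+(\gamma-\beta^2y)^2.$$
Together with (8), this gives
$$\frac{6Q}\beta\le6+\beta^2\Big[2\gamma b-3+\frac34(y+b)^2-(3-\beta^2)y^2\Big].$$
The maximum over $y$ of the last two terms is $b^2\frac{9-3\beta^2}{9-4\beta^2}\le b^2(1+\beta^2)$. Also $2\gamma\le2-\beta^2$. Hence the bracket is at most $0$ for $t=0$, and at most $5+2\beta^2$ for $t=1$. Since $\beta^2(5+2\beta^2)<3\le6(1-\beta)$, the required bound follows.

*Case 2: $\beta\ge1/2$.* Here $\gamma\le h\le2\gamma$. The second part of (6), followed by maximization over $e$, gives
$$96Q\le96\,\psi(\gamma,Y)+\frac{256}3\beta^2+3H^2-27(H-h)^2.$$
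If $Y>2\gamma$, then $96\,\psi(\gamma,Y)\le16\gamma^2$ and $3H^2-27(H-h)^2\le\frac{27}8h^2\le13.5\gamma^2$. Therefore
$$96Q\le29.5+55.9\beta^2\le96\beta. \tag{9}$$

If $Y\le2\gamma$, put $A=6\gamma+b\beta$, so that $96\,\psi(\gamma,Y)=(A-H)^2$. Maximizing over $H$ gives
$$(A-H)^2+3H^2-27(H-h)^2\le\frac{108h^2-54hA+24A^2}{23}.$$
Replacing $h$ by $\gamma$ does not decrease the right side, because $(h-\gamma)(2h+2\gamma-A)\le0$. Thus
$$96Q\le\frac{648\gamma^2+234b\beta\gamma+24b^2\beta^2}{23}+\frac{256}3\beta^2.$$
For $t=0$ we use $\beta\gamma\le1/2$, and for $t=1$ we use $\beta\gamma\le\gamma^2+\beta^2/4$. We obtain, respectively,
$$96Q\le33.3+58.3\beta^2\le96\beta,\qquad 96Q+96\beta^2\le48.6+142.3\beta^2\le192\beta. \tag{10}$$
In each chain of (9) and (10), the last inequality holds at $\beta=1/2$ and at $\beta=1$, hence between them by convexity. ∎

## 4. Convergence Analysis without Trajectory Assumptions

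In this section the states follow (1) and (3), and (4) holds. Replacing $f_i$ by $f_i/\Lambda$ and $\alpha$ by $\alpha\Lambda$ leaves the states unchanged. We therefore take $\Lambda=1$, except in the statement of Theorem 1.

Put $\kappa=\lambda\alpha/\rho$. By (4),
$$\alpha<2,\qquad\kappa\le1-\varepsilon,\qquad \alpha/\rho=\alpha+\kappa\le1+\alpha/2<2. \tag{11}$$
We use the notation
$$H_k=H(\bar x^k),\quad e_k=\|\bar g^k-\nabla f(\bar x^k)\|,\quad p_k=\beta_ku_k,\quad q_k=\beta_kh_k,\quad R_k=u_k+d_k.$$
Note that $p_k,q_k\le u_k$. The tuple $g^k$ lies within distance $d_k$ of $(\nabla f_i(\bar x^k))_i$. Splitting the difference into mean and deviation gives
$$e_k^2+(h_k-H_k)^2\le d_k^2. \tag{12}$$
The update (1) gives
$$\|\bar x^{k+1}-\bar x^k\|=\alpha p_k,\qquad\delta_{k+1}\le d_k+\alpha q_k,\qquad d_k\le\lambda\delta_k. \tag{13}$$
Consequently,
$$\|\nabla f(\bar x^k)\|\le R_k,\qquad E_{k+1}\le5R_k. \tag{14}$$

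The first lemma needs no convexity.

**Lemma 1** There are numbers $V_k$ with $f(\bar x^k)\le V_k\le f(\bar x^k)+Cd_k^2$ and
$$V_{k+1}\le V_k-c\alpha\frac{R_k^3}{H_k+R_k}. \tag{15}$$

(Proof) Let $t=\alpha/2$ and $\theta=1-t-\varepsilon/2$, so that $\kappa+\varepsilon/2\le\theta\le1-\varepsilon/2$. Put $\Psi_k=\psi(d_k,\theta H_k)$. We omit the index $k$ from $u,h,d,e,p,q,H,R$. By (11) and (13),
$$d_{k+1}\le\lambda d+\rho\theta q,\qquad H_{k+1}\ge H-\alpha p\ge\lambda H+\rho\big(H-(1+t)p\big).$$
Monotonicity and convexity of $\psi$ give
$$\Psi_{k+1}-\Psi_k\le\rho\Big[\psi\big(\theta q,\theta H-(1+t)\theta p\big)-\Psi_k\Big].$$

We bound the right side in two ways. First, (12) allows us to apply Proposition 2 to $(\theta u,\theta h,d,e,\theta H)$. This yields
$$\frac{\alpha}{\rho\theta}(\Psi_{k+1}-\Psi_k)\le\alpha p\big(\theta u-e+t(u-p)\big). \tag{16}$$
Second, apply it to $(\theta u,\theta h,\theta d,0,\theta H)$. Since $\psi(\theta d,\theta H)=\theta^2\psi(d,H)\le\theta^2\Psi_k$, this yields
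$$\frac{\alpha}{\rho\theta}(\Psi_{k+1}-\Psi_k)\le2\alpha pu-\frac{\varepsilon\alpha}2\Psi_k. \tag{17}$$
Lipschitz continuity of $\nabla f$ gives
$$f(\bar x^{k+1})-f(\bar x^k)\le\alpha p(-u+e+tp). \tag{18}$$
The right sides of (16) and (18) add up to $-\frac\varepsilon2\alpha pu$. In particular, the gradient error $e$ cancels. Define
$$V_k=f(\bar x^k)+\Big(1+\frac\varepsilon8\Big)\frac{\alpha}{\rho\theta}\Psi_k.$$
Adding (16), (18) and $\varepsilon/8$ times (17), we get
$$V_{k+1}-V_k\le-\frac\varepsilon4\alpha pu-\frac{\varepsilon^2}{16}\alpha\Psi_k.$$
By (12), $\sqrt{u^2+h^2}\le H+R$, so $pu\ge u^3/(H+R)$. By (5), $\Psi_k\ge d^3/(6(H+R))$. Since $u^3+d^3\ge R^3/4$, we obtain (15). The upper bound on $V_k$ follows from (5) and $\alpha/(\rho\theta)\le4/\varepsilon$. ∎

When $f^*$ is finite, we write $W_k=V_k-f^*$. This sequence is nonnegative and nonincreasing, and
$$\sum_{j\ge k}\frac{R_j^3}{H_j+R_j}\le\frac{CW_k}\alpha. \tag{19}$$

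The next proof combines (19) with the inexact-gradient inequality of [14] and a standard quasi-Fejér argument [15].

**Lemma 2** If all $f_i$ are convex and $X^*\ne\emptyset$, then $R_k\to0$, and all $x_i^k$ converge to one point $x^\infty\in X^*$.

(Proof) We have $\beta_k\le3R_k/(H_k+R_k)$. This is clear if $H_k\le2R_k$. Otherwise $h_k\ge H_k/2$ by (12), and the bound follows from $\beta_k\le2R_k/H_k$. Hence (19) gives $\sum_ks_kR_k^2<\infty$.

Fix $x^*\in X^*$. Convexity and smoothness give
$$f_i(x^*)\ge f_i(\hat x_i^k)+\langle g_i^k,x^*-\hat x_i^k\rangle,$$
$$f_i(\bar x^k)\le f_i(\hat x_i^k)+\langle g_i^k,\bar x^k-\hat x_i^k\rangle+\tfrac12\|\bar x^k-\hat x_i^k\|^2.$$
Subtracting and averaging shows that $\langle\bar g^k,\bar x^k-x^*\rangle\ge-d_k^2/2$. Therefore
$$\|\bar x^{k+1}-x^*\|^2\le\|\bar x^k-x^*\|^2+2s_kR_k^2.$$
It follows that $\|\bar x^k-x^*\|$ converges for every $x^*\in X^*$. In particular, $\bar x^k$ and $H_k$ are bounded. Now (19) gives $R_k\to0$, and (14) gives $E_k\to0$. Thus $\delta_k\to0$, and $\bar x^k$ has a cluster point $x^\infty\in X^*$. Taking $x^*=x^\infty$ completes the proof. ∎

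For gradient descent on a convex function, monotonicity of the gradient norm turns a bound on a sum into a last-iterate bound. The next lemma finds an eventually monotone quantity that plays this role here.

**Lemma 3** In the setting of Lemma 2, suppose $H_*>0$. Then, for $0<a\le2$,
$$\limsup_{k\to\infty}k^{a+1}E_k^3\le\frac{CH_*}\alpha\limsup_{k\to\infty}k^aW_k.$$

(Proof) We first show that the map $g\mapsto\beta(g)\tilde g$ is 1-Lipschitz. The function $q(u,h)=uh/\sqrt{u^2+h^2}$ has gradient $(h^3,u^3)/(u^2+h^2)^{3/2}$, whose norm is at most one. Hence, for two tuples $g$ and $g'$,
$$\begin{aligned}\|\beta\tilde g-\beta'\tilde g'\|^2&=(q-q')^2+2\beta\beta'\big(hh'-\langle\tilde g,\tilde g'\rangle\big)\\&\le(u-u')^2+\|\tilde g-\tilde g'\|^2\le\|g-g'\|^2.\end{aligned}$$

Let $\Delta_k=\|g^{k+1}-g^k\|$, and let $b_k$ be the norm of the deviation of $\hat x^{k+1}-\hat x^k$. Subtracting two consecutive updates gives $b_{k+1}\le\lambda(b_k+\alpha\Delta_k)=\lambda b_k+\rho\kappa\Delta_k$. Thus
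$$b_{k+1}^2\le\lambda b_k^2+\rho\kappa^2\Delta_k^2. \tag{20}$$
By (2),
$$\Delta_k^2\le\langle g^{k+1}-g^k,\hat x^{k+1}-\hat x^k\rangle\le-s_k\langle\bar g^{k+1}-\bar g^k,\bar g^k\rangle+\tfrac12(\Delta_k^2+b_k^2).$$
Recall that $s_k=\alpha u_k/\|g^k\|$, and that $\|g^k\|\to H_*>0$ by Lemma 2. The Hessian of $\|y\|^3$ has norm $6\|y\|$. With $m_k=\max\{u_k,u_{k+1}\}$, Taylor's formula therefore gives, for large $k$,
$$\begin{aligned}u_{k+1}^3-u_k^3&\le3u_k\langle\bar g^k,\bar g^{k+1}-\bar g^k\rangle+3m_k\Delta_k^2\\&\le\frac{3\|g^k\|}{2\alpha}(b_k^2-\Delta_k^2)+3m_k\Delta_k^2.\end{aligned} \tag{21}$$

Choose $H'$ with $\kappa^2H'<H_*<H'$, and set $Z_k=u_k^3+\frac{3H'}{2\alpha\rho}b_k^2$. By (20) and (21),
$$Z_{k+1}-Z_k\le\frac3{2\alpha}\Big[(\|g^k\|-H')b_k^2+(\kappa^2H'-\|g^k\|+2\alpha m_k)\Delta_k^2\Big].$$
Both coefficients have negative limits. Hence there is $\chi\in(0,1)$ such that, for all large $k$,
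$$Z_{k+1}\le(1-\chi)Z_k+\chi u_k^3\le Z_k.$$
Iterating from a large index $l$ and using (19), we obtain
$$lZ_{3l}\le\sum_{j=2l}^{3l-1}Z_j\le\sum_{j\ge l}u_j^3+\frac{(1-\chi)^l}\chi Z_l\le\frac{CH_*W_l}\alpha+O\big((1-\chi)^l\big).$$
Since $u_k^3\le Z_{3\lfloor k/3\rfloor}$ for large $k$, the claim holds with $u_k$ in place of $E_k$.

Finally, $\delta_{k+1}\le\lambda\delta_k+2\rho u_k$ and $E_k\le u_k+2\delta_k$. These imply $\limsup k^\tau E_k\le5\limsup k^\tau u_k$ for every $\tau>0$. ∎

**Theorem 1** Let each $\nabla f_i$ be $\Lambda$-Lipschitz, let $P$ be as in Section 2.1, and let $\alpha$ satisfy (4). From any initial states, algorithm (1) with rule (3) has the following properties.

**(a)** Suppose that $f$ is $\sigma$-strongly convex with minimizer $x^*$. Put $D_k^2=\frac1n\sum_i\|x_i^k-x^*\|^2$. Then, for all $k\ge1$,
$$D_k\le C\sqrt{\frac\Lambda\sigma}\,D_0\exp\Big(-\frac{c\alpha\sigma^2k}\Lambda\Big)+\frac{CH_*}{\alpha\sigma^2k}.$$

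**(b)** Suppose that all $f_i$ are convex and $X^*\ne\emptyset$. Then all agents converge to the same minimizer. If $H_*>0$, then $E_k=o(k^{-1/2})$.

Suppose further that $H_*>0$ and that, for some $\nu\ge2$ and $0<\sigma\le\Lambda$,
$$f(x)-f^*\ge\frac\sigma2\operatorname{dist}(x,X^*)^\nu \tag{22}$$
in a neighborhood of $X^*$. Then $E_k=O(k^{-(\nu-1)/(2\nu-3)})$. For $\nu=2$,
$$\limsup_{k\to\infty}kE_k\le\frac{CH_*}{\alpha\sigma}. \tag{23}$$

**(c)** If every $f_i$ is bounded below, then $\sum_kE_k^3<\infty$.

(Proof) If some $W_k$ is zero, all later ones vanish and the bounds on $W_k$ below are trivial from then on. We therefore argue while $W_k>0$.

(a) Let $w_k=\sqrt{W_k/\sigma}$, and note that $\sigma\le1$. Strong convexity gives
$$\|\bar x^k-x^*\|\le\sqrt2\,w_k,\qquad W_k\le\frac{\|\nabla f(\bar x^k)\|^2}{2\sigma}+Cd_k^2\le\frac{CR_k^2}\sigma.$$
Thus $H_k\le H_*+\sqrt2w_k$ and $R_k\ge c\sigma w_k$. The quantity $R^3/(H+R)$ increases with $R$. Inserting these bounds in (15) and taking square roots gives
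$$w_{k+1}\le w_k-\frac{Aw_k^2}{H_*+w_k},\qquad A=c\alpha\sigma^2.$$
The convex function $H_*/w-\ln w$ has derivative $-(H_*+w)/w^2$, so it increases by at least $A$ in each step. Hence $H_*/w_k+\ln(w_0/w_k)\ge Ak$, and
$$w_k\le w_0e^{-Ak/2}+\frac{2H_*}{Ak}. \tag{24}$$

It remains to bound the disagreement. By (11), (13) and $u_k\le\sqrt2w_k+d_k$,
$$\delta_{k+1}\le\lambda(1+\alpha)\delta_k+\sqrt2\alpha w_k\le(1-\varepsilon\rho)\delta_k+3\rho w_k.$$
Since $w_k$ is nonincreasing, $\delta_k\le(1-\varepsilon\rho)^{k-l}\delta_l+3w_l/\varepsilon$ for $l\le k$. Taking $l=0$ bounds every $\delta_k$ by $\delta_0+3w_0/\varepsilon$. Taking $l=\lceil k/2\rceil$ and using $\rho\ge\alpha/2$ then gives
$$\delta_k\le C(\delta_0+w_0)e^{-c\alpha k}+Cw_{\lceil k/2\rceil}.$$
The claim follows from (24), since $D_k\le\sqrt2w_k+\delta_k$ and $\delta_0+w_0\le CD_0/\sqrt\sigma$.

(b) Convergence is Lemma 2. Let $H_*>0$. For large $k$, (15) gives
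$$W_{k+1}\le W_k-c\alpha R_k^3/H_*. \tag{25}$$
We use the following standard consequence of the convexity of $W^{-b}$ for $b>0$:
$$W_{k+1}\le W_k-A_kW_k^{1+b}\quad\Longrightarrow\quad W_{k+1}^{-b}\ge W_k^{-b}+bA_k. \tag{26}$$
By convexity, $W_k\le R_k(\|\bar x^k-x^\infty\|+CR_k)$, and the second factor tends to zero. So (26) applies with $b=2$ and $A_k\to\infty$. This gives $W_k=o(k^{-1/2})$, and Lemma 3 with $a=1/2$ gives $E_k=o(k^{-1/2})$.

Now assume (22). Combined with $f(x)-f^*\le\|\nabla f(x)\|\operatorname{dist}(x,X^*)$, it gives
$$W_k\le\frac C\sigma R_k^{\nu/(\nu-1)}$$
for large $k$. By (25), we can apply (26) with $b=(2\nu-3)/\nu$ and a constant $A_k$. Hence $W_k=O(k^{-\nu/(2\nu-3)})$, and Lemma 3 with $a=\nu/(2\nu-3)$ gives the stated rate.

For $\nu=2$, we have $b=1/2$ and $A_k=c\alpha\sigma^{3/2}/H_*$. Thus $\limsup k^2W_k\le CH_*^2/(\alpha^2\sigma^3)$, and Lemma 3 gives (23).

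(c) Smoothness gives $\|\nabla f_i(x)\|^2\le2(f_i(x)-\inf f_i)$. Since $f(\bar x^k)\le V_0$, the sequence $H_k$ is bounded. By (19), $R_k\to0$, and then $\sum_kR_k^3<\infty$. Now use (14). ∎

Part (a) quantifies the two phases observed in [1]. The initial error decays exponentially, and the remaining term of order $1/k$ does not depend on the initial states. When $H_*=0$, the convergence is linear.

## 5. Lower Bounds

For two agents we use the Perron matrix
$$P=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}. \tag{27}$$

### 5.1 Range of the Scale Factor

Convergence can fail when either term on the left of (4) exceeds one. The convex–concave pair in the proof of (a) was used in [4] for constant stepsizes. Part (b) shows that the factor $1-\lambda$ is needed even for well-conditioned convex objectives.

**Theorem 2** Consider algorithm (1) with rule (3).

**(a)** If $\alpha\Lambda\ge2$ or $\lambda\alpha\Lambda>1-\lambda$, there are two quadratics with $\Lambda$-Lipschitz gradients and a strongly convex mean, and initial states, for which the algorithm with matrix (27) does not converge.

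**(b)** There are absolute constants $C_0$ and $\lambda_0<1$ with the following property. Let $\lambda_0\le\lambda<1$ and $\alpha\Lambda\ge C_0(1-\lambda)$. Let $P$ be the Perron matrix of the 4-cycle with $r=(1-\lambda)/2$. Then there are smooth functions on $\mathbb R^4$ with $\frac\Lambda8I\preceq\nabla^2f_i\preceq\Lambda I$ for which the algorithm has a nonconstant periodic orbit.

(Proof) Take $\Lambda=1$. When $P$ is invertible, we may prescribe $\hat x^0$ instead of $x^0$.

(a) If $\alpha\ge2$, take $f_1=f_2=x^2/2$ and $x_1^0=x_2^0=1$. Then $x_i^k=(1-\alpha)^k$.

If $\lambda\alpha>1-\lambda$, take $f_1=x^2/2$ and $f_2=(2\sigma-1)x^2/2$ with small $\sigma>0$, and put $b=1-\sigma$. Writing $\hat x=(y-z,y+z)$, one iteration is
$$y'=y+s(bz-\sigma y),\qquad z'=\lambda\big(z+s(by-\sigma z)\big).$$
On the ray $z=\tau y$, $y>0$, the stepsize is the constant
$$s=\frac{\alpha|b\tau-\sigma|}{\sqrt{(b\tau-\sigma)^2+(b-\sigma\tau)^2}}.$$
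On this ray, $z'/z-y'/y$ equals
$$F(\tau,\sigma)=\lambda-1+s\big[\lambda(b/\tau-\sigma)-(b\tau-\sigma)\big].$$
The function $F(\tau,0)=\lambda-1+\alpha(\lambda-\tau^2)/\sqrt{1+\tau^2}$ is positive at some $\tau_0\in(0,1)$ and negative at $\tau=1$. For small $\sigma>0$, these signs persist and $b\tau_0>\sigma$. So $F(\cdot,\sigma)$ has a zero $\tau\in(\tau_0,1)$. On that ray, every iteration multiplies $\hat x$ by $1+s(b\tau-\sigma)>1$.

(b) We first construct a reference orbit, then an exact orbit near it, and finally the functions.

*Reference orbit.* The vectors $a=(1,1,-1,-1)$ and $b=(1,-1,1,-1)$ are eigenvectors of $P$, with eigenvalues $1-2r$ and $1-4r$. For small $r$, the matrix $P$ is invertible and has contraction factor $\lambda$. Put $S_i=\operatorname{diag}(a_i,b_i)$ and $v=(1,1)/\sqrt2$. We identify $\mathbb R^4$ with $\mathbb R^2\times\mathbb C$ and write $\mathrm j=\sqrt{-1}$. Let
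$$N=\lceil1/r\rceil\ge6,\qquad\omega=2\pi/N,\qquad U_k=(2+\cos\omega k)e^{3\mathrm j\omega k}.$$
The sequence $|U_k|U_k$ contains only the frequencies $\omega,\dots,5\omega$, so its sum over a period is zero.

Let $z^k\in\mathbb R^2$ be the periodic solution of
$$z_l^{k+1}=(1-2lr)\big(z_l^k-r|U_k|/\sqrt2\big),\qquad l=1,2.$$
It has the form $z_l^k=z_l^\circ+\operatorname{Re}(c_le^{\mathrm j\omega k})$, where
$$c_l=-\frac{r(1-2lr)}{\sqrt2\,(e^{\mathrm j\omega}-1+2lr)}\longrightarrow-\frac1{\sqrt2\,(2\pi\mathrm j+2l)}\qquad(r\to0).$$
The two limits are linearly independent over $\mathbb R$. Hence $z^k=z^\circ+B(\cos\omega k,\sin\omega k)^\top$, where $\|B^{-1}\|$ is bounded uniformly for small $r$.

Fix a smooth, compactly supported function $\Theta(\xi,\zeta)$ that equals $\operatorname{Re}[\bar\zeta(2+\xi_1)(\xi_1+\mathrm j\xi_2)^3]$ on the ball of radius two. Here $\bar\zeta$ is the complex conjugate. Define
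$$\phi_i(\xi,\zeta)=\frac14\big(\|\xi\|^2+|\zeta|^2\big)+\frac r\alpha\,\Theta\big(B^{-1}(S_i\xi-z^\circ),\zeta\big).$$
If $C_0$ is large enough, then $\frac14I\preceq\nabla^2\phi_i\preceq\frac34I$. For each $i$, the $N$ points $y_i^k=(S_iz^k,0)$ are distinct, and $\nabla\phi_i(y_i^k)=(S_iz^k/2,\,rU_k/\alpha)$.

*Exact orbit.* Keep $r$ and $\alpha$ fixed. For large $K$, prescribe the gradients
$$g_i^k=\big(S_i(Kv+z^k/2),\ \vartheta_krU_k/\alpha\big),$$
where $\vartheta_k>0$ solves $K\vartheta_k^2=\|g^k\|$. After squaring, this is a quadratic equation in $\vartheta_k^2$ with one positive root, and $\vartheta_k\to1$ as $K\to\infty$. For these gradients, rule (3) gives
$$s_k=\frac{r|U_k|}{K\vartheta_k},\qquad s_k\bar g^k=\Big(0,\frac{r^2}{\alpha K}|U_k|U_k\Big).$$
The vectors $s_k\bar g^k$ sum to zero over a period, and $P$ contracts deviations. So the recursion $\hat x^{k+1}=P(\hat x^k-s_kg^k)$ has a unique $N$-periodic solution with mean zero at $k=0$. It depends continuously on the forcing terms. As $K\to\infty$, we have $s_kg_i^k\to(r|U_k|S_iv,0)$, and hence $\hat x_i^k\to y_i^k$.

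*Objective functions.* The errors $g_i^k-K(S_iv,0)-\nabla\phi_i(\hat x_i^k)$ tend to zero, while the $N$ points of each agent stay separated. Using smooth bumps of fixed radius, we obtain functions $\chi_i$ whose gradients at these points equal the errors, with $\sup\|\nabla^2\chi_i\|\to0$. For large $K$, the functions
$$f_i(\xi,\zeta)=\phi_i(\xi,\zeta)+K\langle S_iv,\xi\rangle+\chi_i(\xi,\zeta)$$
satisfy the Hessian bounds and $\nabla f_i(\hat x_i^k)=g_i^k$. Thus $\hat x^k$ is a nonconstant periodic orbit. ∎

The threshold in Theorem 2(a) is $\min\{2,(1-\lambda)/\lambda\}$. Its ratio to our bound $2(1-\lambda)/(1+\lambda)$ is at most two, and tends to one as $\lambda\to0$ or $\lambda\to1$.

### 5.2 Comparison with Arbitrary Stepsize Rules

Long steps separate the agents, and short steps slow their average. This trade-off underlies the lower bounds of [12] for polynomial schedules and of [6] for constant stepsizes. We apply it to all sequences in $[0,2/\Lambda]$ at once, which covers adaptive rules as well.

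**Theorem 3** Fix $\lambda\in[0,1)$, $H_*>0$ and $0<\sigma\le\Lambda/4$. For each item below, there are initial states and two convex functions, bounded below, with $\Lambda$-Lipschitz gradients and $H\equiv H_*$, such that the conclusion holds for algorithm (1) with matrix (27) and *every* sequence $s_k\in[0,2/\Lambda]$.

**(a)** The mean $f$ is $\sigma$-strongly convex, and
$$\limsup_{k\to\infty}kE_k\ge\frac{\Lambda H_*}{4(1-\lambda)\sigma}.$$

**(b)** For a given $\nu>2$, the mean satisfies (22) with some positive constant, and $\limsup_kk^{(\nu-1)/(2\nu-3)}E_k>0$.

**(c)** For a given $a\in(1,3)$, we have $\sum_kE_k^a=\infty$.

Moreover, no single sequence in $[0,2/\Lambda]$ gives $E_k=O(1/k)$ on the problems of (a) for all $\sigma$.

(Proof) On $\mathbb R^2$, take
$$f_{1,2}(\xi,z)=\phi(\xi)+\frac\sigma2z^2\pm H_*z,$$
where $\phi$ is convex and nonnegative, and $\phi'$ is $\Lambda/4$-Lipschitz. Start both agents at $(1,0)$. Their states are $(\xi_k,\mp\delta_k)$, with
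$$\xi_{k+1}=\xi_k-s_k\phi'(\xi_k),\qquad\delta_{k+1}=\lambda\delta_k+s_k(H_*-\sigma\lambda\delta_k).$$
Also $E_k=|\phi'(\xi_k)|+\Lambda\delta_k$. We may assume $E_k\to0$, since otherwise all conclusions are immediate. Then $H_*s_k/2\le\delta_{k+1}-\delta_k+\rho\delta_k$ for large $k$. Summing gives
$$t_k:=\sum_{j<k}s_j\le O(1)+\frac{2\rho}{\Lambda H_*}\sum_{j<k}E_j. \tag{28}$$
Below, $M_1,M_2,\dots$ are positive numbers independent of $k$.

(a) Take $\phi=\sigma\xi^2/2$. Since $\sigma s_k\le1/2$, we have $E_k\ge\sigma e^{-2\sigma t_k}$. If $E_k\le B/k$ for all large $k$, then (28) gives
$$E_k\ge M_1k^{-4\sigma\rho B/(\Lambda H_*)}.$$
This forces $4\sigma\rho B\ge\Lambda H_*$.

For the final assertion, suppose a sequence gives $E_k=O(1/k)$ when $\sigma=\Lambda/4$. By (28), $t_k\le M_2\ln k+O(1)$. For $\sigma<1/(2M_2)$, the bound $E_k\ge\sigma e^{-2\sigma t_k}$ then excludes $E_k=O(1/k)$.

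(b) Take $\phi=c_0|\xi|^\nu$ on $[-1,1]$ with small $c_0>0$, extended by tangent lines. Then $\xi_k/2\le\xi_{k+1}\le\xi_k$, and the mean value theorem gives $\xi_{k+1}^{2-\nu}-\xi_k^{2-\nu}\le M_3s_k$. Therefore
$$E_k\ge M_4(1+t_k)^{-(\nu-1)/(\nu-2)}.$$
If $E_k=o(k^{-(\nu-1)/(2\nu-3)})$, then (28) gives $1+t_k=o(k^{(\nu-2)/(2\nu-3)})$. These two estimates contradict the displayed bound.

(c) Take $\phi=c_0\xi^{-b}$ for $\xi\ge1$ with small $c_0>0$, extended by its tangent line. Choose $b>0$ so small that $(a-1)(b+1)\le b+2$. The sequence $\xi_k\ge1$ is nondecreasing with bounded increments, so $\xi_{k+1}^{b+2}-\xi_k^{b+2}\le M_5s_k$. Hence
$$E_k\ge M_6(1+t_k)^{-(b+1)/(b+2)}.$$
If $\sum_kE_k^a<\infty$, then (28) and Hölder's inequality give $t_k=O(k^{1-1/a})$. It follows that $E_k^a\ge M_7/k$ for large $k$, a contradiction. ∎

The choice $\alpha=(1-\lambda)/(2\Lambda)$ satisfies (4) with $\varepsilon=1/2$. With it, (23) matches Theorem 3(a) up to an absolute constant, simultaneously in $\Lambda$, $\sigma$, $H_*$ and $\lambda$. Letting $\nu\to\infty$ in Theorem 3(b) shows that the exponent $1/2$ in Theorem 1(b) cannot be increased.

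## 6. Concluding Remarks

The supervisory rule of [1] needs no assumption on its trajectory, and its scale factor can be chosen from $\Lambda$ and $\lambda$ alone. One such choice attains the best possible exponent for the residual in each class treated in Theorem 1.

This optimality is relative to update (1) with stepsizes in $[0,2/\Lambda]$. It concerns the residual along the whole sequence, and we do not claim it for objective values or for selected subsequences.

Two questions remain open. The exact threshold for $\alpha$ is undetermined at intermediate $\lambda$, and for convex local objectives we know only its order. Also, without strong convexity, our last-iterate rates require $H_*>0$, although convergence holds without this condition.

## References

[1] Y. Kusunoki, N. Hayashi, T. Hatanaka and K. Tatsumi: Adaptive stepsize rule for consensus optimization by supervisory control architecture; *Transactions of the Institute of Systems, Control and Information Engineers*, Vol. 32, No. 9, pp. 338–348 (2019)

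[2] A. Nedić and A. Ozdaglar: Distributed subgradient methods for multi-agent optimization; *IEEE Transactions on Automatic Control*, Vol. 54, No. 1, pp. 48–61 (2009)

[3] K. Yuan, Q. Ling and W. Yin: On the convergence of decentralized gradient descent; *SIAM Journal on Optimization*, Vol. 26, No. 3, pp. 1835–1854 (2016)

[4] W. Choi and J. Kim: On the convergence of decentralized gradient descent with diminishing stepsize, revisited; arXiv:2203.09079 (2022)

[5] J. Qiu, B. Ma, X. Li and A. Milzarek: A KL-based analysis framework with applications to non-descent optimization methods; arXiv:2406.02273 (2024)

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich: A unified theory of decentralized SGD with changing topology and local updates; *Proceedings of ICML*, PMLR 119, pp. 5381–5393 (2020)

[7] N. Michelusi: Decentralized gradient descent: Bottleneck regimes and budget complexity; arXiv:2607.12172 (2026)

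[8] W. Shi, Q. Ling, G. Wu and W. Yin: EXTRA: An exact first-order algorithm for decentralized consensus optimization; *SIAM Journal on Optimization*, Vol. 25, No. 2, pp. 944–966 (2015)

[9] X. Chen, I. Kuruzov and G. Scutari: A line-search-free method for adaptive decentralized optimization; arXiv:2605.00711 (2026)

[10] D. Yin et al.: Gradient diversity: A key ingredient for scalable distributed learning; arXiv:1706.05699 (2017)

[11] S. Horváth, K. Mishchenko and P. Richtárik: Adaptive learning rates for faster stochastic gradient methods; arXiv:2208.05287 (2022)

[12] D. Jakovetić, J. Xavier and J. M. F. Moura: Fast distributed gradient methods; arXiv:1112.2972 (2011)

[13] Y. Nesterov: *Introductory Lectures on Convex Optimization*, Kluwer (2004)

[14] O. Devolder, F. Glineur and Y. Nesterov: First-order methods of smooth convex optimization with inexact oracle; *Mathematical Programming*, Vol. 146, pp. 37–75 (2014)

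[15] P. L. Combettes: Quasi-Fejérian analysis of some optimization algorithms; *Studies in Computational Mathematics*, Vol. 8, pp. 115–152 (2001)
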